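# Rate Limits of Distributed Optimization for Heterogeneous Multivariable Linear Agents

Claude

*Autonomous unpublished manuscript*

***Abstract*— Liu, Bin, Notarnicola, Parisini, and Jiang proved that uncertain linear agents, measuring gradients only at their outputs, can reach the minimizer of a sum of costs at some linear rate. This paper determines how fast that rate can be when each agent moves some output directions sooner than others. The answer depends on a number $\Lambda$ computed from the Markov parameters and smoothness constants. For sufficiently small strong convexity $\mu$, no deterministic controller has a dimension-independent convergence exponent above $18\sqrt\mu/\Lambda$, even for quadratic costs. Conversely, suppose the agents are controllable and have vector relative degrees, and the local costs have known lower curvature bounds summing to $\mu$. Then, in the same regime, a linear periodic controller achieves every exponent below $\sqrt\mu/(8h\Lambda)$ on a graph of diameter $h$, despite disturbances and small parametric uncertainties. The bounds match up to a universal factor on complete graphs. Examples show that a channel-by-channel analysis can be wrong by an unbounded factor, and that strong convexity of the sum alone does not give the same rate.**

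## I. Introduction

When a network of physical systems solves an optimization problem, evaluating a gradient may require moving an output. The speed of optimization then depends on the plants as well as on the costs. Liu et al. [1] studied this situation for heterogeneous multi-input multi-output agents. They combined the Wang-Elia algorithm [2] with an internal model and obtained linear convergence for small stepsizes. How much faster a different controller could be was not addressed.

Without agent dynamics, the limits are well understood. The classical lower bounds are in [3], [4], the triple momentum method [5] has the optimal rate by [6], and the effect of a network was quantified in [7]. For one cost with one common gradient delay, lower bounds were given in [8], [9], and an accelerated method in [9]. Dynamic channels between an algorithm and its oracles are treated in [10], [11], where algorithms with certified rates are synthesized numerically.

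Multivariable agents raise a different question. An agent may be slow in only a few output directions, these directions vary among agents, and the costs couple them. To our knowledge, no earlier result gives the optimal order of the rate in this setting.

This paper makes two contributions. First, it proves a lower bound for all deterministic controllers, for ill-conditioned problems in high dimension. The bound involves a Lorentz-type norm $\Lambda$ of the lags, which can exceed their root-mean-square value by an unbounded factor. Second, under Assumptions 1–4 below, it constructs a robust controller that attains the bound up to a constant times the graph diameter. No minimum-phase assumption is made.

Several tools are borrowed: the resisting oracle and chain quadratics [3], [4], weighted Zames–Falb inequalities [12], the internal-model regulator [13], [1], and the use of periodic control to bypass plant zeros [14]. The new ingredients are a hard instance and a reference generator that each handle all lag scales at once.

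*Notations.* Signals are matrices, with Frobenius norm $|\cdot|$ and inner product $\langle\cdot,\cdot\rangle$. The functional $\langle\theta,\cdot\rangle$ is written $\theta^*$, and $\dagger$ denotes a right inverse. For sequences,
$$\langle a,b\rangle_{\rho,K}=\sum_{k=0}^K\rho^{-2k}\langle a(k),b(k)\rangle,$$
with norm $\|\cdot\|_{\rho,K}$. The delay operator is $\delta$, and $\Delta_n=1-\delta^n$. The letter $c$ denotes constants independent of the horizon, the initial state, the particular costs, and the dimension parameter $m$ introduced below.

## II. Problem Formulation

As in [1], agent $i\in\{1,\dots,N\}$ obeys
$$x_i^+=A_{wi}x_i+B_{wi}u_i+E_{wi}d_i,\qquad y_i=C_{wi}x_i+D_{wi}u_i+F_{wi}d_i,\qquad d_i^+=S_id_i. \tag{1}$$
The vector $w$ collects the deviations from nominal matrices $A_i,B_i,\dots$, and the nominal systems have $p$ outputs.

Oracle lower bounds need a large dimension, so each agent consists of $m$ copies of its nominal system. All signals then have $m$ columns, and $y_i\in\mathbb R^{p\times m}$. The uncertainty may couple the copies. The case $m=1$ is the model of [1].

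*Assumption 1:* The communication digraph is strongly connected. Messages have unrestricted size and cross one edge per step. Let $h$ be the larger of one and the diameter.

*Assumption 2:* There are known $\mu_i\in\mathbb R$ and $\ell_i>0$ such that $g_i=f_i-\frac{\mu_i}2|\cdot|^2$ is convex with $\ell_i$-Lipschitz gradient, and $\mu=\sum_i\mu_i>0$.

The local costs $f_i$ may be nonconvex. Let $y^\star$ minimize their sum, and put $\ell=\sum_i\ell_i$.

*Assumption 3:* $S_i$ has no eigenvalue in the open unit disk, and $\begin{bmatrix}A_i-\lambda I&B_i\\C_i&D_i\end{bmatrix}$ has full row rank for $\lambda\in\sigma(S_i)\cup\{1\}$.

A controller is *admissible* if it is deterministic and $u_i(k)$ depends only on states up to time $k$, and on outputs and gradients $\nabla f_j(y_j)$ up to time $k-1$. It may be nonlinear and time-varying, and its design may use all nominal models and the constants $\mu_j,\ell_j$. It is *distributed* if it also respects Assumption 1.

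Let $M_i(0)=D_i$ and $M_i(t)=C_iA_i^{t-1}B_i$ for $t\ge1$. Let $\Pi_i(t)$ be the orthogonal projection onto the orthogonal complement of
$$\operatorname{range}[M_i(0),\dots,M_i(t-1)],$$
with $\Pi_i(t)=I$ for $t\le0$. The ranges of these projections decrease with $t$. For the nominal agent,
$$\Pi_i(t)y_i(k)\ \text{ depends only on gradients measured before time }k-t. \tag{2}$$

By Assumption 3, the transfer matrices have full row rank. Hence there is a least $\tau$ with $\Pi_i(\tau)=0$ for all $i$. Define the *lag operator* $T_i=\sum_{t\ge0}\Pi_i(t)$ and
$$\boxed{\ \Lambda^2=\max_{\theta\in\mathbb R^{p\times p},\ |\theta|=1}\ \sum_{i=1}^N\ell_i\Big(\sum_{t\ge0}|\Pi_i(t)\theta|\Big)^2.\ } \tag{3}$$
The inner sum is the Lorentz $L^{2,1}$ norm of the lag, for the spectral distribution of $T_i$ induced by $\theta$. Clearly $\sqrt\ell\le\Lambda\le\tau\sqrt\ell$.

The next assumption is needed only for the controller construction.

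*Assumption 4:* Each $(A_i,B_i)$ is controllable. In some orthonormal output basis, which may depend on $i$, agent $i$ has a vector relative degree $(\nu_{i1},\dots,\nu_{ip})$ [15]. That is, row $j$ of $M_i(t)$ vanishes for $t<\nu_{ij}$, and the matrix $\Gamma_i$ whose $j$th row is row $j$ of $M_i(\nu_{ij})$ has full row rank.

In that basis, $T_i=\operatorname{diag}(\nu_{ij}+1)$.

*Problem 1:* Call $\gamma>0$ *achievable* if there are $c,\bar w>0$ independent of $m$, and for each $m$ a distributed admissible controller, such that
$$|y_i(k)-y^\star|\le c\,e^{-\gamma k}\big(|y^\star|+|x(0)|+|d(0)|\big) \tag{4}$$
for all $i,k$, all $|w|\le\bar w$, all initial plant and disturbance states, and all costs satisfying Assumption 2. Estimate the supremum $\gamma^\star$ of the achievable exponents.

## III. Reference and Control Design

Assumptions 1–4 hold throughout this section. Set
$$\Lambda_h=\Lambda+(h-1)\sqrt\ell,\qquad \tau_h=\tau+h-1,\qquad \gamma_0=\frac18\min\Big\{\frac{\sqrt\mu}{\Lambda_h},\frac1{\tau_h}\Big\},\qquad \rho=e^{-\gamma_0}. \tag{5}$$

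### A. Multiscale Reference Generator

Let $n$ range over the powers of two $1,2,4,\dots$ smaller than $2\tau_h$. Let $Q_{in}$ be the spectral projection of $T_i+(h-1)I$ for the interval $(n/2,n]$, so that $\sum_nQ_{in}=I$.

*Lemma 1:* There are weights $\omega_{in}>0$ with $\sum_n\omega_{in}=1$ and
$$\sum_{i,n}\frac{\ell_in^2}{\omega_{in}}Q_{in}\preceq17\Lambda_h^2I. \tag{6}$$

*Proof:* Let $\Theta$ range over positive semidefinite matrices of trace one. The function $\sum_{i,n}\ell_in^2\operatorname{tr}(Q_{in}\Theta)/\omega_{in}$ is convex in $\omega$ and linear in $\Theta$. Write $\Theta=\theta\theta^\top$. By Sion's minimax theorem [16] and the Cauchy–Schwarz inequality, the infimum over $\omega$ of the largest eigenvalue in (6) is
$$\max_{|\theta|=1}\sum_i\ell_i\Big(\sum_nn|Q_{in}\theta|\Big)^2.$$
Fix $i$ and put $a_t=|\Pi_i(t-h+1)\theta|$. This sequence is nonincreasing, and $|Q_{in}\theta|\le a_{\lfloor n/2\rfloor}$. Therefore
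$$\sum_nn|Q_{in}\theta|\le4\sum_{t\ge0}a_t=4\Big(h-1+\sum_{t\ge0}|\Pi_i(t)\theta|\Big).$$
By Minkowski's inequality, the infimum is at most $16\Lambda_h^2$. ∎

Define
$$\beta_n=\rho^{2n},\qquad \Omega_n=(\beta_n^{-1}-1)\sum_i\frac{\ell_i}{\omega_{in}}Q_{in},\qquad Z_i=\sum_n\omega_{in}\frac{1-\beta_n\delta^n}{1-\beta_n}.$$
Since $2\gamma_0n\le1/2$, we have $\beta_n^{-1}-1\le2.6\gamma_0n$. Together with (5) and (6), this gives
$$\frac12\sum_n(\beta_n^{-1}-1)\Omega_n\preceq\frac{2.6^2\cdot17}{2\cdot64}\,\mu I\preceq0.9\,\mu I. \tag{7}$$

The generator has a common estimate $s$ and local references $r_i$, all zero at negative times. For $k\ge0$,
$$\mu s(k)+\sum_n\Omega_n\big(s(k)-s(k-n)\big)=-\sum_iv_i(k), \tag{8}$$
$$(Z_ir_i)(k)=\sum_nQ_{in}\big(2s(k-n)-s(k-2n)\big). \tag{9}$$
Here $v_i(k)=\nabla g_i(r_i(k))+\varepsilon_i(k)$, where $\varepsilon_i$ is an error. The filter $Z_i$ is scalar. Hence, in the basis of Assumption 4,
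$$\text{row $j$ of }r_i(k+\nu_{ij})\text{ depends only on }v(0),\dots,v(k-h). \tag{10}$$

### B. Model Trajectory

Exact inversion of an agent may be unstable, so the generator is paused periodically. Time is divided into frames of $P$ working steps followed by $n_0$ reset steps, where $n_0$ is the largest nominal state dimension. Generator step $k$ occurs at time
$$t_k=k+n_0\lfloor k/P\rfloor.$$
Agent $i$ forms
$$v_i(k)=\nabla f_i(y_i(t_k))-\mu_ir_i(k) \tag{11}$$
and floods it through the network. Each agent runs its own copy of (8).

Each agent also simulates a nominal model. Dropping the index $i$, write it as
$$\bar x^+=A\bar x+B\bar u,\qquad \bar y=C\bar x+D\bar u,\qquad \bar x(0)=0.$$
Assumption 3 provides $X,U$ with $X=AX+BU$ and $I=CX+DU$. Put $\tilde\zeta=(\bar x-Xy^\star,\ \bar u-Uy^\star)$.

*Lemma 2:* The input $\bar u$ can be generated linearly from the information available to the agent so that $\bar y(t_k)=r(k)$ for all $k$. Moreover, throughout frame $q$,
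$$|\tilde\zeta(t)|\le c\sum_{k=qP}^{(q+1)P+\tau}|r(k)-y^\star|. \tag{12}$$

*Proof:* Let subscripts $j$ denote rows. The relative degrees give
$$\bar y_j(t+a)=C_jA^a\bar x(t)\quad(a<\nu_j),\qquad \bar y_j(t+\nu_j)=C_jA^{\nu_j}\bar x(t)+\Gamma_j\bar u(t).$$
At time $t_k$, apply
$$\bar u=Ur(k)+\Gamma^\dagger\operatorname{col}_j\big[r_j(k+\nu_j)-r_j(k)-C_jA^{\nu_j}(\bar x-Xr(k))\big].$$
This makes $\bar y_j(t_k+\nu_j)=r_j(k+\nu_j)$.

The matrix $O$ with rows $C_jA^a$, $a<\nu_j$, has full row rank. Indeed, multiply a linear relation among these rows by $A^bB$, where $b$ is the least value of $\nu_j-1-a$ occurring in it. The result is a nontrivial relation among the rows of $\Gamma$, which is impossible.

During the reset steps preceding the frame that starts with generator index $k$, steer the model to
$$Xr(k)+O^\dagger\operatorname{col}_{j,\,a<\nu_j}\big[r_j(k+a)-r_j(k)\big]. \tag{13}$$
By controllability, the steering input can be $Ur(k)$ plus a linear function of the offsets of the initial and target states from $Xr(k)$. For $k=0$, the state (13) is zero, as required.

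The state (13) fixes the first $\nu_j$ values of output $j$ in the frame, and the working input fixes the others. Thus $\bar y(t_k)=r(k)$. All references used are available in time by (10), because flooding takes at most $h$ steps and pauses only add time.

Finally, in frame $q$ the pair $(\bar x,\bar u)$ is a fixed linear function of the references in (12). It equals $(Xy^\star,Uy^\star)$ when all of them equal $y^\star$. This proves (12). ∎

### C. Robust Tracking Control

Let $(G_1,G_2)$ be the internal model of [1, Section III-B]. It consists of one companion block per output, for the minimal polynomial $\pi$ of $\operatorname{blockdiag}[I,S]$. Apply
$$u=\bar u+K_1(x-\bar x)+K_2z,\qquad z^+=G_1z+G_2e,\qquad e=y-\bar y,\qquad z(0)=0. \tag{14}$$

The nominal plant augmented with this internal model is stabilizable [1, Lemma 1]. Since $(A,B)$ is controllable, an uncontrollable mode would belong to $\sigma(G_1)$, which stabilizability excludes. We may therefore choose $K_1,K_2$ so that the nominal closed-loop matrix is nilpotent.

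*Lemma 3:* For each $\rho_1\in(0,1)$ and all sufficiently small $w$, uniformly in $m$ and $K$,
$$\|e\|_{\rho_1,K}\le c\big(|y^\star|+|x(0)|+|d(0)|+|w|\,\|\tilde\zeta\|_{\rho_1,K}\big). \tag{15}$$

*Proof:* With $\xi=(x-\bar x,z)$ and $\zeta=(\bar x,\bar u)$, the closed loop is
$$\xi^+=A_c\xi+B_c\zeta+E_cd,\qquad e=C_c\xi+D_c\zeta+F_wd.$$
The operator norms of $B_c$ and $D_c$ are $O(|w|)$. For small $w$, nilpotence of the nominal matrix gives $\|A_c^t\|\le c(\rho_1/2)^t$.

When $\zeta$ equals $\zeta^\star=(Xy^\star,Uy^\star)$, a solution is
$$\xi^\star(k)=\sum_{t\ge1}A_c^{t-1}\big(B_c\zeta^\star+E_cS^{-t}d(k)\big).$$
It is linear in $(\zeta^\star,d(k))$, so $\pi$ applied to the forward shift annihilates it. By the companion form, each component of $e$ is obtained by applying that same operator to a component of $z$. Hence $e=0$ along this solution.

The difference $\eta=\xi-\xi^\star$ consequently satisfies $\eta^+=A_c\eta+B_c\tilde\zeta$ and $e=C_c\eta+D_c\tilde\zeta$. Young's convolution inequality gives (15). ∎

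## IV. Main Results

We first analyze the generator, then close the loop, and finally prove the lower bound.

### A. Robustness of the Generator

*Proposition 1:* Under Assumption 2, the generator (8), (9) satisfies, for every error sequence $\varepsilon$ and all $i,K$,
$$\|r_i-y^\star\|_{\rho,K}\le c\big(|y^\star|+\|\varepsilon\|_{\rho,K}\big). \tag{16}$$

*Proof:* We omit the subscripts $\rho,K$. For $k\ge0$, put
$$\tilde s=s-y^\star,\qquad \tilde r_i=r_i-y^\star,\qquad \tilde v_i=\nabla g_i(r_i)-\nabla g_i(y^\star),$$
and extend these signals by zero to negative times. Since $\mu y^\star+\sum_i\nabla g_i(y^\star)=0$,
$$\mu\tilde s+\sum_n\Omega_n\Delta_n\tilde s=-\sum_i\tilde v_i+\sigma_0,\qquad Z_i\tilde r_i=\tilde s-\sum_nQ_{in}\Delta_n^2\tilde s+\sigma_i. \tag{17}$$
The terms $\sigma_i$ contain the errors $\varepsilon$ and finitely many initialization terms. Their norms are at most $c(|y^\star|+\|\varepsilon\|)$.

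*Step 1: convexity.* Fix $i$ and drop it from the notation. Define $b=\tilde r-\tilde v/\ell_i$ and
$$\Phi(k)=g(y^\star+\tilde r(k))-g(y^\star)-\langle\nabla g(y^\star),\tilde r(k)\rangle-\frac{|\tilde v(k)|^2}{2\ell_i}.$$
The standard inequality [4, Theorem 2.1.5]
$$g(y')\ge g(y)+\langle\nabla g(y),y'-y\rangle+\frac{|\nabla g(y')-\nabla g(y)|^2}{2\ell_i}$$
yields
$$0\le\Phi(k)\le\langle\tilde v(k),b(k)\rangle,\qquad \Phi(k)-\Phi(k-n)\le\langle\tilde v(k),b(k)-b(k-n)\rangle.$$
Combine the two upper bounds with weights $1-\beta_n$ and $\beta_n$, multiply by $\rho^{-2k}$, and sum. The terms in $\Phi$ telescope to a nonnegative quantity, so $\langle\tilde v,(1-\beta_n\delta^n)b\rangle\ge0$. Hence
$$\langle\tilde v,Z_i\tilde r\rangle\ge\ell_i^{-1}\langle\tilde v,Z_i\tilde v\rangle. \tag{18}$$

*Step 2: extrapolation errors.* Truncate $\tilde v$ to $[0,K]$, and let $D_n$ be the weighted norm of $(1-\beta_n\delta^n)\tilde v$ over all integer times. On this space, $\delta^n$ multiplies norms by $\beta_n^{-1/2}$ and has adjoint $\beta_n^{-1}\delta^{-n}$. Therefore
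$$\langle\tilde v,Z_i\tilde v\rangle=\frac12\|\tilde v\|^2+\sum_n\frac{\omega_{in}D_n^2}{2(1-\beta_n)},\qquad |\langle\tilde v,\Delta_nu\rangle|\le\frac{D_n}{\sqrt{\beta_n}}\|u\| \tag{19}$$
for every $u$ vanishing at negative times.

Take $u=Q_{in}\Delta_n\tilde s$. Substitute (17) and (19) into (18), and minimize over each $D_n$. Summing over $i$ gives
$$\sum_i\langle\tilde v_i,\tilde s\rangle\ge\sum_i\Big(\frac{\|\tilde v_i\|^2}{2\ell_i}-\|\tilde v_i\|\|\sigma_i\|\Big)-\frac12\sum_n\|\Omega_n^{1/2}\Delta_n\tilde s\|^2. \tag{20}$$

*Step 3: the common estimate.* The identity $2\langle a,a-a'\rangle=|a|^2-|a'|^2+|a-a'|^2$ implies
$$2\langle\tilde s,\Omega_n\Delta_n\tilde s\rangle\ge\|\Omega_n^{1/2}\Delta_n\tilde s\|^2-(\beta_n^{-1}-1)\|\Omega_n^{1/2}\tilde s\|^2.$$
Pair the first equation in (17) with $\tilde s$ and use (7):
$$\sum_i\langle\tilde v_i,\tilde s\rangle\le-\frac\mu{10}\|\tilde s\|^2-\frac12\sum_n\|\Omega_n^{1/2}\Delta_n\tilde s\|^2+\|\sigma_0\|\|\tilde s\|.$$
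The terms in $\Delta_n\tilde s$ cancel against those in (20), leaving
$$\frac\mu{10}\|\tilde s\|^2+\sum_i\frac{\|\tilde v_i\|^2}{2\ell_i}\le\|\sigma_0\|\|\tilde s\|+\sum_i\|\tilde v_i\|\|\sigma_i\|.$$
Thus $\|\tilde s\|\le c(|y^\star|+\|\varepsilon\|)$.

The first identity in (19) holds for any signal, so $\|\tilde r_i\|\le2\|Z_i\tilde r_i\|$. The second equation in (17) now gives (16). ∎

### B. Achievable Exponents

*Theorem 1:* Under Assumptions 1–4, every $\gamma\in(0,\gamma_0)$ is achievable by the linear periodic controller of Section III, with $P$ sufficiently large.

*Proof:* Choose $P$ so that $\rho_1=\rho^{P/(P+n_0)}\le e^{-\gamma}$. The ratio $\rho_1^{t_k}/\rho^k$ is bounded above and away from zero. By (11) and Lemma 2,
$$|\varepsilon_i(k)|\le(|\mu_i|+\ell_i)\,|e_i(t_k)|.$$

By causality, $\tilde\zeta(0),\dots,\tilde\zeta(K)$ are unchanged if we set $\varepsilon(k)=0$ whenever $t_k>K$. Apply (16), on an infinite horizon, to this truncated error. With (12), and with all agents stacked, we obtain
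$$\|\tilde\zeta\|_{\rho_1,K}\le c\big(|y^\star|+\|e\|_{\rho_1,K}\big).$$
For sufficiently small $|w|$, this inequality and (15) bound both norms by $c(|y^\star|+|x(0)|+|d(0)|)$, uniformly in $K$. Since $y_i-y^\star=e_i+[C_i,D_i]\tilde\zeta_i$, (4) follows.

The nominal operators act identically on all $m$ columns, and the estimates use only operator norms. Hence $c$ and $\bar w$ do not depend on $m$. ∎

*Remark 1:* For non-minimum-phase agents, $c$ may grow and $\bar w$ may shrink rapidly with $P$. As in [1], robustness means that some neighborhood of the nominal parameters is tolerated.

### C. Lower Bound for All Admissible Controllers

Only Assumption 3 is imposed on the agents here. In this subsection $\rho\in(0,1)$ is a free parameter. The first step turns suitable matrix polynomials into hard costs.

*Lemma 4:* Let $H_i(z)=\sum_{|t|\le\tau}H_{i,t}z^t$ have real coefficients acting on $\mathbb R^{p\times p}$, with $H_{i,-t}$ the adjoint of $H_{i,t}$. Suppose that $\sum_iH_i(z)\succeq0$ for $|z|=1$, and that for some unit $\theta$,
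$$H_{i,t}=H_{i,t}\Pi_i(t-1)\quad(t\ge1),\qquad \Big(\mu I+\sum_iH_i(1/\rho)\Big)\theta=0. \tag{21}$$
Let $m\ge p[(N+1)(K+1)+\tau]$. For every admissible controller, there are quadratic costs with $|y^\star|=1$ such that the nominal, undisturbed agents started at zero satisfy
$$|y_i(k)-y^\star|\ge\rho^{k+\tau-1}\qquad\text{for all }i\text{ and }0\le k\le K. \tag{22}$$
Their Hessians are $\mu_iI+J^*\mathcal H_iJ$, where $J$ is a contraction and $\mathcal H_i$ is a Toeplitz operator with symbol $H_i$.

*Proof:* Consider square-summable sequences $\xi=(\xi_a)_{a\ge1-\tau}$ of $p\times p$ matrices, extended by zero to smaller indices. Put
$$(\mathcal H_i\xi)_a=\sum_tH_{i,t}\xi_{a-t}.$$
Let $\xi^\star$ be the unit sequence proportional to $(\rho^a\theta)_a$. By (21), the sequence $b=(\mu I+\sum_i\mathcal H_i)\xi^\star$ vanishes at every index $a\ge1$.

We will choose matrices $V_{1-\tau},\dots,V_{K+1}\in\mathbb R^{m\times p}$ whose columns, taken together, are orthonormal. Define
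$$(Jy)_a=\begin{cases}yV_a,&a\le K,\\ \sqrt{1-\rho^2}\,\rho^{a-K-1}\,yV_{K+1},&a>K.\end{cases}$$
Then $J$ is a contraction. The point $y^\star=J^*\xi^\star$ has norm one and satisfies $Jy^\star=\xi^\star$. Set
$$f_i(y)=\frac{\mu_i}2|y|^2+\frac12\langle Jy,\mathcal H_iJy\rangle-\mathbf 1_{\{i=1\}}\langle b,Jy\rangle.$$
The sum is $\mu$-strongly convex, and its gradient vanishes at $y^\star$.

Choose the $V_a$ in increasing order of $a$, each before the measurement at time $a$, so that
$$\Pi_i(k-a)\,y_i(k)\,V_a=0\qquad\text{for all }i\text{ and }0\le k\le K. \tag{23}$$
By (2), the matrices multiplying $V_a$ are already determined at that moment. They have at most $pN(K+1)$ rows, so the bound on $m$ leaves room for each choice.

It remains to check that the measurement at time $k$ can be supplied without knowing the later $V_a$. Put $\xi=Jy_i(k)$. Whatever the later choices are, (23) gives $\xi_a=0$ for $a\ge k$, and $\Pi_i(k-a)\xi_a=0$ for all $a$.

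Let $a>k$. If $t\le0$, then $\xi_{a-t}=0$. If $t\ge1$, then $k-(a-t)\le t-1$, so $H_{i,t}\xi_{a-t}=0$ by (21). Thus $\mathcal H_i\xi$, like $b$, vanishes beyond index $k$. The gradient $\nabla f_i(y_i(k))$ therefore involves only the $V_a$ with $a\le k$, and the construction is consistent.

Finally,
$$|y_i(k)-y^\star|^2\ge\sum_{a\ge k}|\xi_a^\star|^2=\rho^{2(k+\tau-1)}.\qquad ∎$$

*Theorem 2:* Suppose Assumption 3 holds and $18\tau\sqrt\mu\le\Lambda$. Let $m\ge p[(N+1)(K+1)+\tau]$. For every admissible controller, even a centralized one, there are quadratic costs satisfying Assumption 2, with $|y^\star|=1$, such that the nominal, undisturbed agents started at zero obey
$$|y_i(k)-y^\star|\ge\exp\Big(-1-\frac{18\sqrt\mu}{\Lambda}\,k\Big)\qquad\text{for all }i\text{ and }0\le k\le K.$$

*Proof:* Put $\gamma=18\sqrt\mu/\Lambda$ and $\rho=e^{-\gamma}$, so that $\gamma\tau\le1$. Let $\theta$ attain (3).

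Let $n$ now range over the powers of two with $2n-1\le\tau$. Their sum is at most $\tau$. Consider the Littlewood–Paley type polynomials
$$\varphi_n(z)=\frac{(z^n-1)^2}{n(z-1)}=\frac1n\sum_{t=0}^{n-1}(z^{n+t}-z^t).$$
On the unit circle, $|\varphi_n(z)|\le\min\{n|z-1|,\ 4/(n|z-1|)\}$. Summing the two geometric series gives
$$\sum_n|\varphi_n(z)|\le\max_{1\le u\le2}(2u+4/u)=6. \tag{24}$$
Also $|\varphi_n(\rho)|\le n\gamma$, so $\sum_n|\varphi_n(\rho)|\le1$. By the mean value theorem,
$$\kappa_n:=\frac{\varphi_n(1/\rho)-\varphi_n(\rho)}2=\frac1n\sum_{t=0}^{n-1}\big[\sinh((n+t)\gamma)-\sinh(t\gamma)\big]\in[n\gamma,\,2n\gamma].$$

Let $a_{it}=|\Pi_i(t)\theta|$. Let $\theta_{in}$ be $\Pi_i(2n-2)\theta$ normalized to unit length, or zero if that matrix vanishes. Define
$$R_i=\sum_n\kappa_na_{i,2n-2},\qquad \psi_i(z)=\sum_n\big(\varphi_n(z)-\varphi_n(\rho)\big)\theta_{in}-R_i\theta.$$
The sequence $a_{it}$ is nonincreasing, and the intervals $[2n-2,4n-2)$ cover its support. Hence
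$$\frac\gamma2\sum_{t\ge0}a_{it}\le R_i\le2. \tag{25}$$
It follows that $|\psi_i(z)|\le6+1+2=9$ on the unit circle. Since $\langle\theta_{in},\theta\rangle=a_{i,2n-2}$,
$$\psi_i(\rho)=-R_i\theta,\qquad \langle\psi_i(1/\rho),\theta\rangle=R_i. \tag{26}$$

By (25), $\sum_i\ell_iR_i^2/81\ge\gamma^2\Lambda^2/324=\mu$. Choose $\alpha\in(0,1]$ with $\alpha\sum_i\ell_iR_i^2/81=\mu$. Writing $\psi_i(z)=\sum_t\psi_{it}z^t$, set
$$H_i(z)=\frac{\alpha\ell_i}{81}\sum_{t,t'\ge0}z^{t'-t}\,\psi_{it}\psi_{it'}^*.$$
On the unit circle, $0\preceq H_i(z)\preceq\ell_iI$. By (26),
$$H_i(1/\rho)\theta=-\frac{\alpha\ell_iR_i^2}{81}\,\theta,$$
which gives the second condition in (21).

For the first condition, note that $\varphi_n$ has degree $2n-1$. Thus $\Pi_i(t'-1)\psi_{it'}=\psi_{it'}$ for $t'\ge1$. The coefficient of $z^u$ in $H_i$, for $u\ge1$, involves only functionals $\psi_{it'}^*$ with $t'\ge u$. It is therefore unchanged by right multiplication by $\Pi_i(u-1)$.

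Lemma 4 applies, its costs satisfy Assumption 2, and $\rho^{\tau-1}\ge e^{-1}$. ∎

*Corollary 1:* Under Assumptions 1–4, if $18\tau\sqrt\mu\le\Lambda$, then
$$\frac{\sqrt\mu}{8h\Lambda}\ \le\ \frac{\sqrt\mu}{8\big(\Lambda+(h-1)\sqrt\ell\big)}\ \le\ \gamma^\star\ \le\ \frac{18\sqrt\mu}{\Lambda}.$$

*Proof:* From $\Lambda\le\tau\sqrt\ell$ we get $\mu\le\ell$, and hence $\tau_h\le\Lambda_h/\sqrt\mu$. The left inequalities follow from Theorem 1 and $\Lambda\ge\sqrt\ell$. The right one follows from Theorem 2, since $K$ is arbitrary and the constant in (4) is independent of $m$. ∎

*Remark 2:* The cost class of [1] consists of $l$-smooth local costs with a $\mu$-strongly convex sum. For $l>\mu/N$, it contains the class of Assumption 2 with $\mu_i=\mu/N$ and $\ell_i=l-\mu/N$. Theorem 2 therefore limits the controller of [1] and every admissible replacement for it.

## V. Examples

The following examples use complete graphs and agents whose channels are pure delays. Such agents satisfy Assumptions 3 and 4 and realize any diagonal lag operators with positive integer entries.

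### A. Orientation of the Slow Directions

Let $p=N$ and $\ell_i=\ell_0$. Give each agent lag $\tau$ in one channel and lag one in all others. If all agents are slow in the same channel, then $\Lambda=\tau\sqrt{N\ell_0}$.

If agent $i$ is slow in channel $i$, the maximum in (3) is attained when the rows of $\theta$ have equal norms. Then
$$\Lambda=(\sqrt N+\tau-1)\sqrt{\ell_0}.$$
For $\tau=\sqrt N$ and small $\mu$, the optimal exponents of the two networks differ by a factor of order $\sqrt N$. Their agents are identical up to a relabeling of outputs.

### B. Failure of a Root-Mean-Square Law

A natural alternative to (3) is $\Lambda_2^2=\lambda_{\max}(\sum_i\ell_iT_i^2)$. It equals $\Lambda^2$ when every $T_i$ is scalar. Put
$$\chi_\tau=\sum_{t=0}^{\tau-1}\frac1{2t+1}\sim\frac12\ln\tau.$$

*Proposition 2:* One always has $\Lambda_2\le\Lambda\le\sqrt{\chi_\tau}\,\Lambda_2$. For every $\tau$, some network of delay agents attains equality on the right.

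*Proof:* With $a_t=|\Pi_i(t)\theta|$, we have $\langle\theta,T_i^2\theta\rangle=\sum_t(2t+1)a_t^2$. Monotonicity of $a_t$ and the Cauchy–Schwarz inequality give
$$\sum_t(2t+1)a_t^2\le\Big(\sum_ta_t\Big)^2\le\chi_\tau\sum_t(2t+1)a_t^2.$$

For equality, let $p=N$ be divisible by every $(2t+1)^2$ with $t<\tau$, and take equal $\ell_i$. Choose a list of $N$ lags in $\{1,\dots,\tau\}$ of which exactly $N/(2t+1)^2$ exceed $t$, for each $t<\tau$. Give the agents the $N$ cyclic shifts of this list. Then $\sum_i\ell_iT_i^2=\ell\chi_\tau I$, whereas $\theta=I/\sqrt N$ gives $\Lambda^2\ge\ell\chi_\tau^2$. ∎

Consider this network without uncertainty and with small $\mu$. If the costs separate across the $p$ channels, Theorem 1 applied to each channel gives an exponent of order $\sqrt\mu/\Lambda_2$. By Theorem 2, quadratic costs that couple the channels make every admissible controller slower by a factor of order $\sqrt{\ln\tau}$.

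### C. Strong Convexity of the Sum Alone

*Proposition 3:* Let $p=N=\tau^2$ with $\tau\ge3$. Let agent $i$ have lag $\tau$ in channel $i$ and lag one elsewhere, and let $\mu\le l$. For $l$-smooth, $(\mu/N)$-strongly convex local costs,
$$\gamma^\star\ge\tfrac1{16}N^{-1/2}\sqrt{\mu/l}.$$
For $l$-smooth local costs with only a $\mu$-strongly convex sum, no exponent above $\sqrt5\,N^{-3/4}\sqrt{\mu/l}$ is achievable.

*Proof:* The first claim follows from Theorem 1, because $\Lambda\le2\sqrt{Nl}$.

For the second, take $\mu_i=\mu/N$ and $\theta=I/\sqrt N$. Let $\theta_i$ be the $i$th diagonal matrix unit, and put
$$H_i(z)=\frac l5\Big(\frac2{\sqrt N}\theta\theta^*-z^\tau\theta\theta_i^*-z^{-\tau}\theta_i\theta^*\Big).$$
The first condition in (21) holds. On the unit circle, $\|H_i(z)\|\le4l/5$ and
$$\sum_iH_i(z)=\frac{l\sqrt N}5\,(2-z^\tau-z^{-\tau})\,\theta\theta^*\succeq0.$$
The second condition in (21) holds for $\rho=e^{-\gamma}$ when
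$$\frac{4l\sqrt N}5\sinh^2(\gamma\tau/2)=\mu.$$
This forces $\gamma\le\sqrt5\,N^{-3/4}\sqrt{\mu/l}$. Since $\mu/N\le l/5$, the costs of Lemma 4 are $l$-smooth, and their sum is $\mu$-strongly convex. ∎

Thus Theorem 1 cannot be extended to the full cost class of [1] with the same rate.

## VI. Conclusions

For ill-conditioned costs with known local curvature bounds, and controllable nonresonant agents with vector relative degrees, the best dimension-independent exponent of deterministic controllers on a complete graph has order $\sqrt\mu/\Lambda$. Poles, finite zeros, and disturbance models do not affect this order. What matters is how the agents' lags are distributed over the output directions.

On other graphs, the two bounds differ by at most a constant times the diameter. The exact graph dependence, matching controllers for agents without a vector relative degree, and the optimal exponent when only the sum is strongly convex remain open.
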